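# Task Cloning in a MapReduce Cluster with Only Two Moments: A Tight Θ(M^{1/5}) Competitive Bound for Bulk Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MapReduce cluster can protect a task against straggling by launching several copies of it at once. Xu and Lau proposed choosing the number of copies from the mean and variance of the task duration alone. We determine how well this can be done for the expected weighted sum of job flowtimes, when all jobs arrive together, copies have independent durations, speedup functions are concave, and each task is launched once and never preempted. On $M$ machines, with squared coefficients of variation at most $\Delta$, the best competitive ratio against a scheduler that knows the distributions is
$$\Theta\big(1+(M\min\{\Delta,1\})^{1/5}\big).$$
A constant ratio is therefore possible exactly when $\Delta=O(1/M)$. The lower bound holds for randomized schedulers with any constant speed augmentation. For $\Delta\ge1$ it also holds when any fixed number of moments is known. The matching algorithm is deterministic and allows arbitrary weights and arbitrary numbers of map and reduce tasks.

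## I. Introduction

A MapReduce job [2] runs a set of map tasks and then a set of reduce tasks. Each phase ends only when its slowest task does, so one straggler can delay the whole job. One remedy is to monitor running tasks and back up the slow ones [3]. The other is *cloning* [4], in which several copies of a task start together and the first result is kept. Cloning needs no monitoring, but the scheduler must fix the number of copies before it has seen the task run.

Xu and Lau [1] proposed making this choice from two moments of the task duration instead of its full distribution. For bulk arrivals they state a competitive ratio of 2 when the variance is negligible. For arrivals over time they give the algorithm SRPTMS+C and state a ratio of order $1/\epsilon^2$ at speed $1+\epsilon$. Their analysis ends with the factor $(C+1+\epsilon)/\epsilon^2$, where $C$ is the largest number of copies used by the optimal schedule. This factor can grow linearly with the cluster size $M$, as noted in [5].

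Two questions remain. Can another algorithm with the same information remove the dependence on $M$? How small must the variance be to count as negligible? We answer both, up to constant factors, for bulk arrivals. Our contributions are as follows.

- After discussing earlier work (Section II) and the model (Section III), we show that every cloning scheduler that knows only two moments has ratio $\Omega(1+(M\min\{\Delta,1\})^{1/5})$. Constant speed augmentation does not help, and for $\Delta\ge1$ neither does any fixed number of further moments. SRPTMS+C with fixed $\epsilon$ has ratio $\Omega(M^{1/3})$ (Section IV).
- We give a cloning scheduler for bulk arrivals that matches the general lower bound for all $M$ and $\Delta$, with no logarithmic loss. Its guarantee holds even against a benchmark that may add, pause and kill copies at any time (Section V).

Section VI concludes, and the longer proofs are in the Appendix.

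## II. Related Work

The trade-off between latency and cost in task replication has been analyzed for known duration distributions [6], [7]. Xu et al. [5] obtain competitive ratios independent of $M$ in a different model, where checkpointing lets the scheduler change the number of copies of a running job.

Without cloning, the means of one-task jobs suffice for a ratio of $O(1+\Delta)$ [8], and lower bounds for index policies require large $\Delta$ [9]. Our hard instances have bounded durations and $\Delta\le1/2$, so their difficulty comes from cloning.

The closest work is that of Edmonds, Chinn, Brecht and Deng [10], on unweighted batches of $n$ parallel jobs with unknown work and unknown sublinear speedup. They show that equal sharing is $(2+\sqrt3)$-competitive, whereas the ratio without preemption is of order $\sqrt n$. Our lower bound uses the same dilemma: a small allocation may starve a long job, and a few large allocations may block the cluster. Here, however, the work of every job is known. The adversary can hide only the speedup, and must realize it by an actual distribution with prescribed moments. Our upper bound must also handle weights, random durations and two phases of many tasks.

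We borrow several tools. Sharing the machines among a fraction of the jobs comes from LAPS [11] and SRPTMS+C [1]. We order jobs by Smith's rule [12] and use area bounds of the kind developed for parallel jobs in [13]. The proof of Lemma 3 adapts an argument for optimal restarts [14], and that of Lemma 4 adapts the analysis of greedy load balancing in the Euclidean norm [15].

## III. System Model and Problem Formulation

The cluster has $M$ identical machines, and time is continuous. Jobs $J_1,\dots,J_n$ arrive at time 0. Job $J_j$ has a weight $w_j>0$, at least one map task, and any number of reduce tasks. Its reduce tasks can run only after all its map tasks have finished. Its flowtime $f_j$ is the time at which its last task finishes. The *cost* of a scheduler is $\mathbb E\sum_j w_jf_j$.

### A. Speedup from cloning

Each phase of each job has its own duration distribution on $(0,\infty)$, with finite mean $\mu$ and variance $\sigma^2$. Every copy of every task in the phase draws its duration independently from that distribution. A task finishes when one of its copies does. Put
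$$T(x)=\mathbb E\min\{X_1,\dots,X_x\},\qquad s(x)=\mu/T(x),\qquad s(0)=0 .$$
The distribution is *admissible* if $s$ is concave on the nonnegative integers. All distributions in this paper are admissible, which implies
$$T(x)\text{ is nonincreasing and }xT(x)\text{ is nondecreasing.}\tag{1}$$
The model of [1] also requires $s$ to be strictly increasing, and the distributions we construct satisfy this.

An instance has *variability at most* $\Delta\in[0,\infty]$ if $\sigma^2\le\Delta\mu^2$ in every phase. Throughout,
$$\delta=\min\{1,\max\{\Delta,1/M\}\},\qquad \rho=(\delta M)^{1/5}\ge1 .$$

### B. Schedulers and benchmarks

**Definition 1.** A *cloning scheduler* launches each task once, starting some number of copies simultaneously on idle machines. These machines stay occupied until the first copy finishes. The scheduler may adapt to past events, randomize, and leave machines idle. It *knows $d$ moments* if its input consists of $M$, the weights, the task counts and the first $d$ moments of every distribution.

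Let OPT be the infimum cost of cloning schedulers that know all the distributions. Let $\mathrm{OPT}^*\le\mathrm{OPT}$ be the infimum when copies may also be started, paused, resumed and killed at any time. Neither benchmark sees the duration of a copy before it finishes. We prove the lower bound against OPT and the upper bound against $\mathrm{OPT}^*$, so both hold for either benchmark.

## IV. A Lower Bound for Every Cloning Scheduler

### A. Distributions with equal moments and different speedups

For $0<\theta\le1/4$, let $Y_\theta$ satisfy $\Pr(Y_\theta>t)=(1-t)^\theta$ on $[0,1]$. The minimum of $x$ independent copies of $Y_\theta$ has mean $1/(1+\theta x)$. Cloning therefore starts to pay off at about $1/\theta$ copies.

Say that a distribution has *type $\theta$* if it is admissible with strictly increasing speedup, stochastically dominates $\frac45Y_\theta$, and satisfies $T(x)\le2/(\theta x)$ for all $x\ge1$. Moments need not reveal the type.

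**Lemma 1.**

(a) *For $0<\kappa\le1/2$ and $0<\theta\le\kappa/2$, there is a distribution of type $\theta$ on $(0,7)$ with mean 1 and variance $\kappa$.*

(b) *For every $d\ge2$ there is $\theta_d\in(0,1/4]$ and a family of distributions, one of each type $\theta\in(0,\theta_d]$, that share their first $d$ moments and have $\sigma\le\mu$.*

The proof is in Appendix A.

### B. Deriving the lower bound

Fix an integer $N\ge2$ with $N^5\le M/4$. Take $N^2$ jobs, each with unit weight and one task, and assign each job a kind independently according to Table I.

**Table I. The three kinds of jobs**

| Kind | Type $\theta$ | Probability | Upper bound on $T(M)$ |
|---|---|---|---|
| fast | $N^5/M$ | $1-1/N-1/N^2$ | $2/N^5$ |
| medium | $N^3/M$ | $1/N$ | $2/N^3$ |
| slow | $N/M$ | $1/N^2$ | $2/N$ |

With about $M/N$ copies or fewer, a slow job takes constant time. With many more copies per job, the medium jobs fill the cluster and hold up the fast ones.

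**Lemma 2.** *Suppose a cloning scheduler receives the same input for every assignment of kinds. Then for some assignment its cost is at least $(N/480)\,\mathrm{OPT}$.*

*Proof.* A scheduler that knows the kinds can run the jobs one at a time with $M$ copies each, in the order fast, medium, slow. Let $n_2$ count the medium and slow jobs together, and let $n_3$ count the slow jobs. Then
$$\mathrm{OPT}\le\frac{2}{N^5}N^4+\frac2{N^3}n_2^2+\frac2Nn_3^2 .$$
The counts are binomial with means $N+1$ and $1$, so $\mathbb En_2^2\le(N+1)(N+2)\le3N^2$ and $\mathbb En_3^2\le2$. Hence $\mathbb E\,\mathrm{OPT}\le12/N$.

Now consider the given scheduler. The launch time and the number $x$ of copies of a job are independent of that job's kind and durations. Call a launch *wide* if $x>8M/N$ and *narrow* otherwise. Put $\tau=1/(20N^2)$.

Call a job *blocking* if it is medium, is launched wide, and has running time $D$ with $xD\ge2M/(5N^3)$. For a medium job launched wide we have $\theta x\ge1$, so Bernoulli's inequality gives
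$$\Pr\Big(D\ge\frac{2}{5\theta x}\Big)\ge\Big(1-\frac1{2\theta x}\Big)^{\theta x}\ge\frac12 .$$
Thus each wide launch is blocking with probability at least $1/(2N)$.

Only $M\tau$ units of machine time are available by time $\tau$, so at most $N/8$ blocking jobs have finished by then. At most $N/8$ more are still running, since each is wide. The expected number of wide launches by time $\tau$ is therefore at most $2N\cdot N/4=N^2/2$.

So, in expectation, at least $N^2/2$ jobs are launched after $\tau$ or launched narrow. A job launched after $\tau$ has flowtime at least $\tau$. A job launched narrow is slow with probability $1/N^2$, so its expected running time is at least $\frac1{N^2}\cdot\frac45\cdot\frac19\ge\tau$. The cost averaged over assignments is thus at least $\tau N^2/2=1/40$. Comparing this with $12/N$ proves the lemma. ∎

**Theorem 1.** *Consider any cloning scheduler, possibly randomized, and any $M$.*

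(a) *If it knows two moments, then for every $\Delta$ there is an instance of variability at most $\Delta$ on which its cost is at least $(\rho/1440)\,\mathrm{OPT}$.*

(b) *If it knows $d\ge2$ moments, there is an instance of variability at most 1 on which its cost is at least $\gamma_dM^{1/5}\,\mathrm{OPT}$, where $\gamma_d>0$ depends only on $d$.*

*In both cases all jobs have unit weight and a single task.*

*Proof.* The cost is always at least OPT, so in (a) we may assume $\rho\ge3$. Then $\delta=\min\{\Delta,1\}$. Take $\kappa=\delta/2$ and $N=\lfloor(\delta M/4)^{1/5}\rfloor$, which satisfies $N\ge2$ and $N\ge\rho/3$. Lemma 1(a) supplies the three distributions of Table I with equal means and variances, and Lemma 2 applies.

For (b), use Lemma 1(b) and $N=\lfloor(\theta_dM)^{1/5}\rfloor$. The case $N<2$ is absorbed into $\gamma_d$. ∎

### C. Resource augmentation and SRPTMS+C

**Remark 1.** When all jobs arrive at time 0, a scheduler on machines of speed $\nu$ can be slowed down to a unit-speed scheduler with $\nu$ times the cost. Theorem 1 therefore holds at speed $\nu$ with its bounds divided by $\nu$. It also applies to arrivals over time, which include bulk arrivals. In particular, no cloning scheduler that knows two moments is $(1+\epsilon)$-speed competitive with a ratio depending only on $\epsilon$. Since $C\le M$, the dependence on $C$ in [1] cannot be reduced to $o(C^{1/5})$.

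SRPTMS+C with a fixed parameter does not attain the exponent $1/5$.

**Proposition 1.** *Fix $\epsilon\in(0,1)$ and any constant speed. SRPTMS+C, with ties broken by index, has competitive ratio $\Omega(M^{1/3})$.*

*Proof.* Let $M$ be large and take $n=\lceil M^{1/3}\rceil$ one-task jobs of unit weight. Using Lemma 1(a) with $\kappa=1/2$, give the job of highest priority type $\epsilon n/M$ and all others type $1/4$. SRPTMS+C launches the first job at time 0 with $M/(\epsilon n)$ copies, up to rounding, so its cost is $\Omega(1)$. Running the jobs one at a time with $M$ copies each, and that job last, costs at most $8n^2/M+2/(\epsilon n)=O(M^{-1/3})$. ∎

## V. A Matching Algorithm for Bulk Arrivals

### A. Algorithm design

The algorithm gives each job about $\rho$ times its weighted fair share of the machines. This corresponds to the sharing rule of SRPTMS+C with $\epsilon$ of order $1/\rho$.

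If $M<50$, we run everything on one machine without cloning, taking jobs in nondecreasing order of total mean work divided by weight. Otherwise we reserve $\lfloor M/2\rfloor$ machines for map tasks and $\lfloor M/2\rfloor$ for reduce tasks, and run the same procedure on each half.

To describe it, fix one half and ignore jobs with no tasks there. Job $J_j$ has $k_j\ge1$ tasks with mean $\mu_j$ and function $T_j$. They become ready at time $r_j$. In the map half $r_j=0$, and in the reduce half $r_j$ is the end of the job's map phase.

The job order comes from a *plan*, which is a set $S$ of jobs that we expect not to need a speedup. A substantial speedup takes about $1/\delta$ copies or more, so we define the effective work
$$q_j=\begin{cases}k_j\mu_j,&j\in S,\\ k_j\mu_j/\delta,&j\notin S.\end{cases}$$
Let $\Phi$ be the least weighted sum of completion times for jobs of sizes $q_j$ on one machine. By Smith's rule [12], it is attained in nondecreasing order of $q_j/w_j$. The *value* of the plan is
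$$\Lambda=\sum_{j\in S}w_j\mu_j+\Phi/M .$$

**Algorithm 1 (one half of the cluster).**

1. Go through the jobs in any order. Put each job in $S$ or leave it out, whichever gives the smaller value on the jobs seen so far.
2. Renumber the jobs so that $\lambda_j=q_j/w_j$ is nondecreasing. Put $W_j=\sum_{i\ge j}w_i$ and $V_b=2^{-b}W_1$.
3. For $b\ge1$, let $g_b$ be the first time at which the jobs not yet ready have total weight at most $V_b$. Job $J_j$ belongs to round $b(j)$, the least $b\ge1$ with $W_j>V_b$ and $r_j\le g_b$.
4. Set
$$y_j=\min\Big\{\frac M{40},\ \frac{\rho Mw_j}{V_{b(j)}}\Big\},\qquad u_j=\lceil y_j/k_j\rceil .$$
Every task of $J_j$ receives $5u_j$ copies.
5. Let $e_0=0$. Round $b$ opens at time $\max\{g_b,e_{b-1}\}$. Launch its tasks in a fixed order, each as soon as enough machines are idle. Let $e_b$ be the time of the last launch, or the opening time if the round is empty.

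The members of round $b$ are known at time $g_b$, so the algorithm uses no future information. A round does not wait for earlier tasks to finish.

We record three properties. First, $\Phi=\sum_jW_jq_j$. Second, $k_ju_j\ge y_j$, and $k_ju_j\le2y_j$ whenever $u_j\ge2$. Third,
$$5u_j\le M/8+5\le\lfloor M/2\rfloor-M/4,$$
so at least $M/4$ machines of the half are busy whenever a launch is waiting for machines.

### B. Deriving the upper bound

Fix any scheduler allowed in the definition of $\mathrm{OPT}^*$ that has finite cost. Let $c_j$ be the expected flowtime of $J_j$ under it, and let $G=\sum_jw_jc_j$ be its cost. The next four lemmas concern one half, and all hidden constants are absolute. Their proofs are in Appendices B to E.

The first lemma contains everything we use about the benchmark.

**Lemma 3.** *For every $M$, there are numbers $a_j\ge k_j\mu_j$ such that*
$$T_j(u)>4c_j\ \Longrightarrow\ k_juT_j(u)\le a_j\qquad\text{for all integers }u\ge1,\tag{2}$$
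$$\sum_{j:\,c_j\le t}a_j\le48Mt\qquad\text{for all }t>0.\tag{3}$$

**Lemma 4.** *The plan chosen in Step 1 has $\Lambda=O(G)$.*

Let $H_j$ be the longest running time among the tasks of $J_j$ in this half. The phase ends by time $e_{b(j)}+H_j$, and we bound the two terms separately.

**Lemma 5.** *For any fixed ready times, $\mathbb E\sum_jw_je_{b(j)}\le8\sum_jw_jr_j+O(\rho G)$.*

**Lemma 6.** *For any fixed ready times, $\mathbb E\sum_jw_jH_j=O(\rho G)$.*

These two lemmas explain the exponent. Multiplying the shares by $\rho$ costs a factor $\rho$ in waiting. The jobs that still receive too few copies cost a factor $\delta M/\rho^4$. The two factors agree when $\rho^5=\delta M$.

**Theorem 2.** *On every bulk-arrival instance of variability at most $\Delta$, the algorithm above has cost $O(\rho)\,\mathrm{OPT}^*$. The only information it uses about the distributions is their means and $\Delta$.*

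*Proof.* Suppose $M<50$. Apply (3) to both phases. Running the jobs on one machine in order of $c_j$ then costs at most $96MG$, and Smith's order costs no more.

Suppose $M\ge50$. By Lemmas 5 and 6 with $r_j=0$, the expected weighted sum of map completion times is $O(\rho G)$. These times are the ready times in the reduce half, and they are independent of all reduce durations. Condition on them, apply the two lemmas again, and take expectations. The total cost is $O(\rho G)$. Finally, take the infimum over benchmarks. ∎

**Remark 2.** A scheduler that knows two moments can compute the variability of its instance. Theorems 1 and 2 thus show that the optimal ratio for bulk arrivals is $\Theta(\rho)$. Taking $\Delta=\infty$, the means alone give ratio $O(M^{1/5})$, even if variances are infinite. By Theorem 1(b), any fixed number of further moments improves this worst case by at most a constant factor.

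## VI. Conclusions

For bulk arrivals, choosing the number of clones from two moments costs a factor $\Theta(1+(M\min\{\Delta,1\})^{1/5})$ in weighted flowtime. Variance is negligible in the worst case exactly when the standard deviation is $O(M^{-1/2})$ times the mean. The reason is that the benefit of many copies depends on rare fast executions, which moments do not reveal.

We have not optimized constants, so these bounds describe growth rates rather than performance at a particular cluster size. For arrivals over time we have proved only the lower bound.

## Appendix

### A. Proof of Lemma 1

Let $U$ be uniform on $(0,1)$ and realize $Y_\theta$ as $1-U^{1/\theta}$. Consider
$$X=Y_\theta+\sum_{i=1}^dZ_i\,\mathbf 1\{U\le16^{-i}\},\qquad Z_i\ge0,\quad\sum_iZ_i16^{-i}\le\tfrac14 ,$$
where the $Z_i$ are constants. We first show that every multiple of $X$ by a factor in $[4/5,5/4]$ has type $\theta$.

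Since $X$ is a decreasing function of $U$, the minimum of $x$ copies is attained at the largest of $x$ uniform variables. Hence
$$T(x)=\frac1{\alpha(x)}+\beta(x),\qquad\alpha(x)=1+\theta x,\qquad\beta(x)=\sum_iZ_i16^{-ix}.$$
Write $1/T=\alpha-\psi$, where $\psi=\alpha^2\beta/(1+\alpha\beta)$. For $x\ge1$ we have $\alpha(x+1)\le2\alpha(x)$, $\beta(x+1)\le\beta(x)/16$, and $\alpha(x)\beta(x)\le1$. Therefore
$$0\le\psi(x+1)\le\alpha(x)^2\beta(x)/4\le\psi(x)/2 .$$
It follows that $\psi$ is nonincreasing and convex on the positive integers, so $s$ is strictly increasing and concave there. Also $4/5\le T(1)\le5/4$ and $T(2)\ge2/3$. Thus $s(2)\le2$, which extends concavity to $s(0)=0$.

Scaling does not change $s$. Moreover $X\ge Y_\theta$ and $\beta(x)\le1/(4x)\le1/(16\theta x)$. These give the two remaining conditions for type $\theta$.

**Part (a).** Take $d=1$. At $Z_1=0$, the squared coefficient of variation of $X$ is $\theta/(2+\theta)\le\kappa$. At $Z_1=4$, the two summands of $X$ have nonnegative covariance, since both are nonincreasing in $U$. The variance is then at least $15/16$, and the squared coefficient of variation is at least $3/5$. By continuity it equals $\kappa$ for some $Z_1\in[0,4]$. Dividing this $X$ by its mean gives the required distribution, which is bounded by $25/4$.

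**Part (b).** Put $Y_0=1$. Each moment $\mathbb EX^\ell$ is a polynomial in $Z=(Z_1,\dots,Z_d)$. By bounded convergence, its coefficients are continuous in $\theta\in[0,1/4]$.

At $\theta=0$, the variable $X$ takes the values $v_i=1+Z_1+\dots+Z_i$, for $0\le i\le d$, with fixed probabilities $\pi_i>0$. The Jacobian of its first $d$ moments with respect to $v_1,\dots,v_d$ has entries $\ell\pi_iv_i^{\ell-1}$. At $Z=(1,\dots,1)$ this is a nonsingular scaled Vandermonde matrix, and the change of variables from $Z$ to $v$ is invertible.

Apply the implicit function theorem with $\theta$ as a continuous parameter. For all small $\theta>0$, it gives $Z(\theta)$ near $(1,\dots,1)$ with the same first $d$ moments as at $\theta=0$, $Z=(1,\dots,1)$. The constraints on $Z$ hold strictly at $(1,\dots,1)$, so they hold for $Z(\theta)$ when $\theta$ is small. The common mean is at least 1, and the common variance is at most $\sum_i(2i-1)16^{-i}<1$. ∎

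### B. Proof of Lemma 3

Fix $j$, and write $T$, $X$ and $F$ for its function $T_j$, a duration, and the distribution function.

Suppose $F(t)>0$, and let $h=\lceil2/F(t)\rceil\le3/F(t)$. Then $(1-F(t))^h\le1/4$, and $T(h)\le2T(2h)$ by (1). Splitting $T(2h)=\int_0^\infty(1-F)^{2h}$ at $t$ gives
$$T(2h)\le\mathbb E\min\{X,t\}+\tfrac14T(h)\le\mathbb E\min\{X,t\}+\tfrac12T(2h).$$
Hence
$$T(2h)\le2\,\mathbb E\min\{X,t\}\le2t.\tag{4}$$

By Markov's inequality, the benchmark finishes $J_j$ by time $2c_j$ with probability at least $1/2$. In particular $F(2c_j)>0$. By (4), there is a least integer $z\ge1$ with $T(z)\le4c_j$. Set $a_j=k_jzT(z)$. Then (1) gives both $a_j\ge k_j\mu_j$ and (2).

If $t\le2c_j$ and $F(t)>0$, then (4) shows that $2h\ge z$. So $zT(z)\le2hT(2h)\le12\,\mathbb E\min\{X,t\}/F(t)$. Consequently,
$$\mathbb E\min\{X,t\}\ge\frac{zT(z)}{12}F(t)\qquad\text{for all }0\le t\le2c_j.\tag{5}$$

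Fix a task of $J_j$, and number its copies in the order in which the benchmark starts them. Condition on all randomness except the duration $X_i$ of copy $i$. Let $t_i\le2c_j$ be the service this copy would receive by time $2c_j$ if it never finished, with $t_i=0$ if it is not started by then. Its actual service by that time is $\min\{X_i,t_i\}$, and it finishes by then exactly when $X_i\le t_i$. By (5), its expected service is at least $zT(z)/12$ times its probability of finishing.

Summing over copies, the task uses at least $zT(z)/24$ units of machine time in $[0,2c_j]$ in expectation. Summing over the tasks of all jobs with $c_j\le t$ gives $\sum a_j/24\le2Mt$, which is (3). ∎

### C. Proof of Lemma 4

We have $\mu-\min_{i\le u}X_i\le(\sum_{i\le u}(X_i-\mu)^2)^{1/2}$. Jensen's inequality then gives $T(u)\ge\mu-\sigma\sqrt u$. If $\delta<1$, then $\sigma^2\le\delta\mu^2$, so
$$T_j(u)\ge\mu_j/2\qquad\text{for }1\le u\le1/(4\delta).\tag{6}$$

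Consider the plan $S^*=\{j:\mu_j\le8c_j\}$, with effective works $q_j^*$ and value $\Lambda^*$. We claim that $q_j^*\le16a_j$. This is immediate if $j\in S^*$ or $\delta>1/4$. Otherwise take $u=\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$. Then $T_j(u)\ge\mu_j/2>4c_j$, and (2) gives $a_j\ge k_j\mu_j/(16\delta)$, as claimed. Ordering the jobs by $c_j$ and using (3), we obtain $\Lambda^*\le8G+768G$.

It remains to compare the greedy plan with $S^*$. For any plan, let $\phi_j\in L^2(0,\infty)$ equal $w_j$ on $(0,q_j/w_j)$ and zero elsewhere. Then $\langle\phi_i,\phi_j\rangle=\min\{w_iq_j,w_jq_i\}$, and Smith's rule gives
$$\Lambda=\sum_{j\in S}w_j\mu_j+\frac1M\sum_{i\le j}\langle\phi_i,\phi_j\rangle .$$
In particular $\|\sum_j\phi_j\|^2\le2M\Lambda$.

When Step 1 treats $J_j$, it could make the choice that $S^*$ makes. The value therefore increases by at most
$$w_j\mu_j\mathbf 1\{j\in S^*\}+\frac1M\|\phi_j^*\|^2+\frac1M\Big\langle\sum_i\phi_i,\ \phi_j^*\Big\rangle,$$
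where the $\phi_i\ge0$ belong to the final greedy plan. Summing over $j$ and applying the Cauchy–Schwarz inequality gives $\Lambda\le\Lambda^*+2\sqrt{\Lambda\Lambda^*}$. Hence $\Lambda\le6\Lambda^*=O(G)$. ∎

### D. Proof of Lemma 5

With the ready times fixed, $b(j)$, $y_j$ and $u_j$ are deterministic. Define $V(t)=V_b$ on $[e_{b-1},e_b)$, and $V(t)=0$ after the last round. This function is nonincreasing. Put $I=\int_0^\infty V(t)\,dt$, which is finite almost surely.

For $b\ge1$, a job with $b(j)>b$ has $W_j\le V_b$ or $r_j>g_b$. Each of these two sets of jobs has weight at most $V_b$. Together with $W_1=2V_1$, this shows that the jobs with $b(j)\ge b$ have weight at most $4V_b$. Therefore
$$\sum_jw_je_{b(j)}\le4I.\tag{7}$$

Let $B_j(t)$ be the number of machines that $J_j$ occupies in this half at time $t$. Consider $t\in[e_{b-1},e_b)$. If $t<g_b$, the jobs not yet ready have weight more than $V(t)$. Otherwise a launch is waiting for machines, so $\sum_jB_j(t)\ge M/4$. Thus
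$$I\le\sum_jw_jr_j+\frac4M\sum_j\int_0^\infty V(t)B_j(t)\,dt.\tag{8}$$

Put $A_j=\int B_j$, so that $\mathbb EA_j\le5k_ju_jT_j(u_j)$. Whenever $B_j(t)>0$, we have $V(t)\le V_{b(j)}$. Recall also that $V_{b(j)}<W_j$ and $V_{b(j)}y_j\le\rho Mw_j$. We divide the jobs into three classes.

**Class 1: $u_j=1$.** Here $\mathbb E\int VB_j\le5W_jk_j\mu_j\le5W_jq_j$. These terms sum to at most $5\Phi\le5M\Lambda=O(MG)$.

**Class 2: $u_j\ge2$ and $T_j(u_j)\le4c_j$.** Here $\mathbb EA_j\le40y_jc_j$, so $\mathbb E\int VB_j\le40\rho Mw_jc_j$.

**Class 3: all other jobs.** Here $B_j(t)\le10y_j$, and $\mathbb EA_j\le5a_j$ by (2). Define the random deadline
$$\tau_j=\frac8M\sum_{i\text{ in Class 3}:\ c_i\le c_j}A_i .$$
By (3), $\mathbb E\tau_j=O(c_j)$. The contribution before the deadline is therefore
$$\mathbb E\int_0^{\tau_j}VB_j\le10\rho Mw_j\,\mathbb E\tau_j=O(\rho Mw_jc_j).$$

For the contribution after the deadlines, let $L(t)$ be the sum of $B_j(t)$ over Class 3 jobs with $\tau_j\le t$. In every outcome and for every $t$,
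$$\int_0^tL\le\sum_{j\text{ in Class 3}:\ \tau_j\le t}A_j\le\frac{Mt}8 .$$
The last inequality follows from the definition of $\tau_j$, applied to a job in the sum with the largest $c_j$. Since $V$ is a nonnegative combination of indicators of intervals $[0,t)$, we get $\int VL\le MI/8$.

This last contribution adds at most $I/2$ to the right side of (8). Moving it to the left and then taking expectations yields $\mathbb EI\le2\sum_jw_jr_j+O(\rho G)$. The lemma follows from (7). ∎

### E. Proof of Lemma 6

**Two bounds on $H_j$.** We omit the index $j$ from $k,u,y,\mu,\sigma$ and $T$. Split the $5u$ copies of a task into five groups of $u$. By Markov's inequality, the task runs longer than $t$ with probability at most $(T(u)/t)^5$. Hence
$$\mathbb EH_j\le\int_0^\infty\min\{1,\,k(T(u)/t)^5\}\,dt=\tfrac54k^{1/5}T(u).\tag{9}$$

We also claim that
$$\mathbb EH_j\le5\rho T(u)+2\rho k\mu/M\le5\rho T(u)+96\rho c_j.\tag{10}$$
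The second inequality holds because $k\mu\le a_j\le48Mc_j$. For the first there are three cases.

- If $k\le\rho^5$, it follows from (9).
- If $k>\rho^5$ and $\delta=1$, then $k>M$ and $k^{1/5}\le\rho k/M$. It again follows from (9).
- If $k>\rho^5=\delta M$ and $\delta<1$, then either $u=1$ or $u\le2y/k<1/(4\delta)$. So $T(u)\ge\mu/2$, using (6) in the latter case. By Chebyshev's inequality applied to five copies, a task runs longer than $\mu+t$ with probability at most $(\sigma/t)^{10}$. Integrating as in (9),
$$\mathbb EH_j\le\mu+\tfrac{10}9\sigma k^{1/10}\le\mu+\tfrac{10}9\mu(\delta k)^{1/10}\le\mu+\tfrac{10}9\rho\mu(1+k/M).$$
This implies the claim.

**Jobs that receive enough copies.** Call $J_j$ *starved* if all four of the following conditions hold:
$$j\notin S,\qquad T_j(u_j)>4c_j,\qquad y_j<M/40,\qquad k_j^{1/5}T_j(u_j)>\rho c_j .$$
For a job that is not starved, consider the first condition that fails.

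- If it is the first, (10) gives $\mathbb EH_j=O(\rho(\mu_j+c_j))$, with $j\in S$.
- If it is the second, (10) gives $\mathbb EH_j=O(\rho c_j)$.
- If it is the third, (2) and (3) give $T_j(u_j)\le a_j/y_j=O(c_j)$, and (10) gives $\mathbb EH_j=O(\rho c_j)$.
- If it is the fourth, (9) gives $\mathbb EH_j=O(\rho c_j)$.

These jobs contribute $O(\rho(\Lambda+G))=O(\rho G)$ in total.

**Starved jobs.** A starved job has $y_j=\rho Mw_j/V_{b(j)}\ge\rho Mw_j/W_j$. By (2),
$$T_j(u_j)\le\frac{a_j}{y_j}\le\frac{a_jW_j}{\rho Mw_j}.\tag{11}$$
Combining (11) with $a_j\le48Mc_j$ and the fourth condition gives $w_j<48k_j^{1/5}W_j/\rho^2$. Since $j\notin S$, we also have $T_j(u_j)\le\mu_j=\delta\lambda_jw_j/k_j$. Using the fourth condition once more,
$$c_j<\frac{k_j^{1/5}\mu_j}{\rho}<\frac{48\,\delta\lambda_jW_j}{\rho^3k_j^{3/5}}.\tag{12}$$
Thus the benchmark finishes starved jobs early, and (3) limits the sum of their $a_j$.

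For $h\ge1$ and $i\ge0$, let $Q_{h,i}$ be the set of starved jobs with $V_h<W_j\le2V_h$ and $2^i\le k_j<2^{i+1}$. Put $\bar\lambda_h=\max\{\lambda_j:W_j>V_h\}$. By (12) and (3),
$$\sum_{j\in Q_{h,i}}a_j=O\Big(\frac{M\delta\bar\lambda_hV_h}{\rho^3\,2^{3i/5}}\Big).$$
Then (9) and (11) give
$$\sum_{j\in Q_{h,i}}w_j\,\mathbb EH_j=O\Big(\frac{2^{i/5}V_h}{\rho M}\sum_{j\in Q_{h,i}}a_j\Big)=O\Big(2^{-2i/5}\,\frac{\delta}{\rho^4}\,\bar\lambda_hV_h^2\Big).\tag{13}$$

To sum over $h$, define $\lambda(x)=\lambda_j$ for $W_j-w_j\le x<W_j$. This function is nonincreasing on $[0,W_1)$, and $\lambda(V_h)=\bar\lambda_h$. Therefore
$$\Phi=\sum_jW_jw_j\lambda_j\ge\int_0^{W_1}x\lambda(x)\,dx\ge\sum_{h\ge1}\bar\lambda_h\int_{V_h/2}^{V_h}x\,dx=\frac38\sum_{h\ge1}\bar\lambda_hV_h^2 .$$
Sum (13) over $i$ and $h$, and use $\delta/\rho^4=\rho/M$. The starved jobs contribute $O(\rho\Phi/M)=O(\rho\Lambda)$, which is $O(\rho G)$ by Lemma 4. ∎
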